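# Online estimation of microbial consortia with unknown kinetics from one fluorescent reporter and switched feed pumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bioreactor in which $n$ microbial strains share $m$ substrates and only one strain synthesizes a fluorescent reporter. The specific growth, exchange and synthesis rates are unknown smooth functions of the substrate concentrations and of time, tied by a known mass balance. We show that switching $m$ feed pumps with arbitrarily small amplitude makes all concentrations observable from fluorescence alone, up to the order of the unlabelled strains, at every state that meets explicit nondegeneracy conditions. One more pump is used if the stoichiometry of the labelled strain is unknown. The estimator is a linear Kalman filter followed by an algebraic map, and its speed is not limited by the dilution rate. For any $\eta>0$ it can be tuned to an error $O(M^{-1/2+\eta})$ from $M$ noisy samples. This holds under frequent sampling and, for time-invariant kinetics in the basin of a stable nondegenerate steady state, at a fixed sampling period. The exponent $1/2$ cannot be improved in general. Observability can fail with constant pumps, with fewer pumps, or with unknown dependence of the specific rates on biomass.

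## I. Introduction

Monitoring a bioreactor is difficult because few concentrations can be measured online and the reaction kinetics are poorly known [1]. Both difficulties grow with microbial consortia, whose control requires the abundance of each member [2], [3]. Fluorescent reporters give access to individual strains, but each reporter must be engineered into its host.

Existing observers offer a choice between speed and independence from the kinetics. With known kinetics, tunable and even dead-beat observers are available [4]–[6]. Without them, the standard tool is the asymptotic observer [1]. It needs as many measured concentrations as there are independent reactions, and its error decays at the dilution rate. Analyses that treat reaction rates as free unknown inputs likewise lead to detectability rather than observability [7], [8].

The same choice appears with fluorescence measurements. For a single strain, Asswad, Cinquemani and Gouzé [9] gave a Kalman-based observer for a known growth law and a second filter, assessed in simulation, for an unknown law. They presented this as a step toward consortia. Asswad and Besançon [10] then allowed an unknown, time-varying allocation of resources to the reporter. They showed that the state is not identifiable if the growth rate is also an unknown locally Lipschitz function of state and time, and they built observers for known or interval-bounded kinetics. Unknown growth functions have been reconstructed by feedback on the measured substrate [11], and unknown reporter synthesis functions have been studied for parametric core dynamics [12]. We know of no result that recovers a consortium with unknown kinetics from a single reporter.

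In this paper we show that pumps can replace both the missing sensors and the missing kinetic model. We assume that the specific rates depend smoothly on substrates and time, but not on biomass, and that one mass balance is known. We use one pump per substrate, and one more if the stoichiometry of the labelled strain is unknown. Under explicit nondegeneracy conditions we obtain three results, for any number of strains.

1. One formula, the same for all kinetics, gives the whole state from finitely many Lie derivatives of the fluorescence, up to the order of the unlabelled strains (Theorem 1).
2. A periodic pump sequence and a linear Kalman filter turn this formula into an online estimator. With fast enough sampling and switching, its transient is arbitrarily short and its error under noise has an exponent arbitrarily close to the parametric value $1/2$ (Theorem 2).
3. For time-invariant kinetics in the basin of a stable steady state, the same holds for the error exponent at a fixed sampling period (Theorem 3).

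The results apply to the model of [9] with an unknown smooth growth rate $\mu(s,t)$. With a second feed, they also apply to the model of [10] when both $\mu(s,t)$ and the allocation are unknown and smooth.

The method rests on one property of reporters. The relative response of their synthesis rate to a pump does not depend on biomass, so the labelled strain acts as an uncalibrated substrate sensor. Commutators of pumping and growth then remove the unknown time dependence and expose one spectral component per strain.

Several of our tools are classical. Creating additional outputs by fast probing is the principle of signal injection [13]. The filter is built on a truncated Chen–Fliess expansion [14], whose coefficients have been fitted by least squares in [15], and its error analysis follows that of local polynomial regression [16]. The pump sequence comes from the usual concatenation argument for universal inputs [17]. Spectral components are separated by Prony's method.

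Sec. II presents the model and the nondegeneracy conditions. Sec. III proves the reconstruction formula. Secs. IV and V treat noisy data with frequent samples and with a fixed sampling period. Sec. VI shows what fails when the assumptions are relaxed, and Sec. VII concludes.

## II. Model and properties

Consider a stirred tank of constant volume with substrate concentrations $s\in\mathbb R^m$, biomass concentrations $e=(e_1,\dots,e_n)$ and reporter concentration $f$. Secreted metabolites count as substrates. Strain 1 carries the reporter. Pump $a\in\{1,\dots,q\}$ supplies sterile medium of known composition $s^a\in\mathbb R^m$ at a chosen dilution rate $d_a(t)\ge0$. With $d=\sum_a d_a$, the state $x=(s,e,f)$ obeys

$$
\begin{aligned}
\dot s&=\sum_{j=1}^n\nu_j(s,t)\,e_j+\sum_{a=1}^q d_a(t)\,(s^a-s),\\
\dot e_j&=\big(\mu_j(s,t)-d(t)\big)e_j,\qquad j=1,\dots,n,\\
\dot f&=\pi(s,t)\,e_1-d(t)f .
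\end{aligned}\tag{1}
$$

Here $\mu_j$ is a net growth rate, $\nu_j\in\mathbb R^m$ collects uptake and secretion rates, and $\pi$ is the specific synthesis rate of the reporter. We call these functions the *kinetics*. They are unknown, and are $C^\infty$ on an open set containing the points $(s(t),t)$. Their dependence on $t$ accounts for drifts in temperature, pH or light.

### A. Balance relations and feeds

We assume that, for known $Y\in\mathbb R^m$ and $Y_f\in\mathbb R$,

$$
\mu_j+Y^\top\nu_j+\mathbb 1_{j=1}Y_f\,\pi=-k_j(t),\qquad j=1,\dots,n, \tag{2}
$$

where the loss rates $k_j$ are unknown. A relation of this kind is needed to fix the unit of biomass, because multiplying $e_j$ and dividing $\nu_j$ by the same constant leaves (1) unchanged for $j\ge2$. For an unlabelled strain with constant yields and $Y^\top\nu_j<0$, relation (2) amounts to measuring biomass by the substrate spent to make it.

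Let $\mathcal E$ be the span of the differences $s^a-s^b$ with $a,b\le m$. We assume one of the following.

- **(A)** There are $q=m$ pumps, and $\nu_1=N\pi$ for a known vector $N\notin\mathcal E$.
- **(B)** There are $q=m+1$ pumps, and $N:=s^{m+1}-s^1\notin\mathcal E$.

The model of [9] is the case $m=n=1$ with

$$
\nu_1=-\mu/\gamma,\qquad \mu_1=(1-\alpha)\mu,\qquad \pi=\alpha\mu, \tag{3}
$$

where $\gamma>0$ is a known yield and $0<\alpha<1$. It satisfies (2) with $Y=\gamma$ and $Y_f=1$. If $\alpha$ is a known constant, (A) holds with $N=-1/(\alpha\gamma)$. If $\alpha$ is an unknown smooth function of time, we obtain the model of [10] up to a known scaling of $f$, and (B) holds with two feeds of different concentrations.

### B. Regular states

Write $\nabla$ for the gradient in $s$, and set $D_a=(s^a-s)^\top\nabla$. Define the $m\times m$ matrices

$$
W=[\,s^1-s,\ \dots,\ s^m-s\,],\qquad \Gamma_{ab}=D_bD_a\log\pi\quad(a,b\le m).
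$$

A state is *regular* at time $t$ if:

- **(R1)** $W$ is invertible;
- **(R2)** $\pi>0$, $\partial\nu_1/\partial s\ne0$, and $\Gamma$ is invertible;
- **(R3)** all $e_j>0$, and the vectors $0,\nabla\mu_1,\dots,\nabla\mu_n$ are pairwise distinct.

Thus the pumps act in every substrate direction, the reporter senses every direction, and the strains respond differently to the substrates. These conditions are open.

The state is *$\delta$-regular* if $|\det W|$, $\pi$, $|\partial\nu_1/\partial s|$, $|\det\Gamma|$, the $e_j$, and the distances between the vectors in (R3) are all at least $\delta>0$. It is *$(K,B)$-bounded* if $|x|\le B$ and all partial derivatives of the kinetics of order at most $K$ are bounded by $B$ at $(s,t)$.

The following cases illustrate the conditions.

*One substrate.* Here

$$
\Gamma=(s^1-s)^2\,\partial_s^2\log\pi-(s^1-s)\,\partial_s\log\pi .
$$

This is negative if $s<s^1$, $\partial_s\pi>0$ and $\log\pi$ is concave in $s$. For (3) with the Monod law $\mu_{\max}s/(k_s+s)$, every state with $0<s<s^1$ and $e_1>0$ is therefore regular. Two different Monod laws have equal slopes at no more than one $s>0$. So for competing strains with different Monod laws, (R3) excludes only finitely many substrate values.

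*A substrate and a by-product.* Take feeds $(u,0)$ and $(u',0)$ with $u\ne u'$, and let $\log\pi=g_1(s_1)+g_2(s_2)$. A direct computation gives

$$
\det W=(u'-u)s_2,\qquad \det\Gamma=(\det W)^2\,g_1''\,\big(g_2''+g_2'/s_2\big).
$$

For a Monod factor in $s_1$ and a Hill inhibition factor in $s_2$, the last two factors are negative. Both determinants are then nonzero whenever $s_1,s_2>0$.

*Coexistence.* Let the kinetics be time-invariant. At a steady state with all $e_j>0$, the row of the Jacobian belonging to $e_j$ is $(e_j\nabla\mu_j^\top,0,0)$. If the Jacobian is invertible, the $\nabla\mu_j$ are linearly independent, and (R3) holds automatically.

## III. Observability and state reconstruction

### A. Observation functions

Growth and pumping act on functions of $(x,t)$ through the operators

$$
\begin{aligned}
L_0&=\partial_t+\sum_je_j\,\nu_j^\top\nabla+\sum_j\mu_je_j\,\partial_{e_j}+\pi e_1\,\partial_f,\\
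L_a&=D_a-\sum_je_j\,\partial_{e_j}-f\,\partial_f,\qquad a=1,\dots,q .
\end{aligned}
$$

For a word $w=a_1\cdots a_k$ over $\{0,\dots,q\}$, of length $|w|=k$, put $c_w=L_{a_1}\cdots L_{a_k}f$. The empty word gives $c_\emptyset=f$. Along solutions of (1),

$$
\dot c_w=c_{0w}+\sum_{a=1}^qd_a(t)\,c_{aw}. \tag{4}
$$

Each $c_w$ is a polynomial in $x$ and in the derivatives of the kinetics of order less than $|w|$. Sec. IV shows how to obtain the $c_w$ from a single run. Here we show that they determine the state.

### B. Reconstruction of the state

Renaming the unlabelled strains does not change the fluorescence. We therefore write $\operatorname{dist}(\hat x,x)$ for the Euclidean distance minimized over permutations of $e_2,\dots,e_n$.

**Theorem 1.** *Assume (2) and either (A) or (B). Let $p=4n+2$ and $c=(c_w)_{|w|\le p}$. There is an explicit map $\Psi$, depending only on $n$, the feeds, $Y$, $Y_f$ and $N$, with the following properties.*

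*(i) For all kinetics and at every regular state, $\operatorname{dist}(\Psi(c),x)=0$.*

*(ii) Let $\Psi_B$ be $\Psi$ with each coordinate clipped to $[-B,B]$. For all $\delta,B>0$ there is a constant $\kappa$, independent of the kinetics, such that at every $\delta$-regular, $(p,B)$-bounded state and for every vector $\hat c$,*

$$
\operatorname{dist}(\Psi_B(\hat c),x)\le\kappa\,|\hat c-c| .
$$

*Proof.* Call a function *readable of order $r$* if, on the regular set, it equals a rational expression in $(c_w)_{|w|\le r}$ that is the same for all kinetics and whose denominator does not vanish there. By the chain rule, each of $L_0,\dots,L_q$ maps a readable function of order $r$ to one of order $r+1$. In this proof the indices $a,b$ range over $1,\dots,m$.

*Step 1: a substrate sensor.* The synthesis rate $\rho=L_0f=\pi e_1$ satisfies $L_a\rho=(D_a\pi-\pi)e_1$. Hence

$$
\psi_a:=1+\frac{L_a\rho}{\rho}=D_a\log\pi
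$$

is readable of order 2 and depends only on $(s,t)$. It follows that $\Gamma_{ab}=L_b\psi_a$ is readable of order 3.

*Step 2: operators that act on each strain separately.* The commutator $X_b=L_bL_0-L_0L_b$ is a first-order operator. With $P=\sum_j\nu_je_j$ we have $X_bt=0$ and

$$
\begin{aligned}
X_bs&=L_bP-L_0(s^b-s)=(D_bP-P)+P=D_bP,\\
X_be_j&=L_b(\mu_je_j)+L_0e_j=(D_b\mu_j)\,e_j .
\end{aligned}
$$

Define

$$
\lambda_j=(D_b\mu_j)_b=W^\top\nabla\mu_j,\qquad
V_j=e_j\,W^{-1}[D_1\nu_j,\dots,D_m\nu_j],\qquad V=\sum_jV_j .
$$

Since $D_bP=\sum_aV_{ab}(s^a-s)$, on functions of $(s,e,t)$ we obtain

$$
X_b=\sum_aV_{ab}D_a+\sum_j\lambda_{j,b}\,e_j\,\partial_{e_j}. \tag{5}
$$

No time derivative is left in (5). Applying it to $\psi_a$ gives $X_b\psi_a=(\Gamma V)_{ab}$. So

$$
V=\Gamma^{-1}(X_b\psi_a)_{a,b}
$$

is readable of order 4.

Now set

$$
T_bg=X_bg-\sum_aV_{ab}\,(L_ag+g).
$$

If $g=\sum_jg_j(s,t)e_j$, then $L_ag+g=D_ag$, and (5) yields

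$$
T_b\Big(\sum_jg_je_j\Big)=\sum_j\lambda_{j,b}\,g_je_j . \tag{6}
$$

All derivatives of the unknown coefficients $g_j$ have cancelled. The right side is again linear in $e$, so (6) can be iterated. Moreover, $T_b$ maps a readable function of order $r\ge2$ to one of order $r+2$.

Differentiating (2) along each $D_b$ and multiplying by $e_j$ gives

$$
e_j\lambda_j^\top=-Y^\top WV_j-\mathbb 1_{j=1}Y_f\,\rho\,\psi^\top . \tag{7}
$$

By (R1) and (R3), the $\lambda_j$ are nonzero and pairwise distinct. Hence $V_j\ne0$ for $j\ge2$ by (7), and $V_1\ne0$ by (R2).

*Step 3: separation of the strains.* Let $Z$ be the set of vectors $\zeta=(1,i,\dots,i^{m-1})$ with $i=1,\dots,mn^2$. For $j\ne l$, the product $\zeta^\top(\lambda_j-\lambda_l)$ is a nonzero polynomial in $i$ of degree less than $m$. So some $\zeta\in Z$ is *separating*, meaning that the numbers $z_j=\zeta^\top\lambda_j$ are distinct.

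For $\zeta\in Z$ let $T_\zeta=\sum_b\zeta_bT_b$. The entries of $V$ are linear in $e$, so (6) gives

$$
U_k:=T_\zeta^kV=\sum_jz_j^kV_j,\qquad T_bU_k=\sum_jz_j^k\,\lambda_{j,b}V_j . \tag{8}
$$

We use $U_k$ for $k\le2n-1$ and $T_bU_k$ for $k\le n-1$. All are readable of order $p$.

Regard each $U_k$ as a column of length $m^2$, and form the block Hankel matrix $H=(U_{k+l})_{0\le k,l<n}$. Let $\chi$ be a polynomial of degree less than $n$, identified with its coefficient vector. Block $k$ of $H\chi$ is

$$
\sum_jz_j^k\,\chi(z_j)\,V_j .
$$

If $\zeta$ is separating, invertibility of the Vandermonde matrix shows that $H\chi=0$ forces $\chi(z_j)V_j=0$ for all $j$, and hence $\chi=0$. Otherwise some nonzero $\chi$ vanishes at all the $z_j$, and $H\chi=0$. Thus $\zeta$ is separating exactly when $\det(H^\top H)>0$.

Choose $\zeta\in Z$ maximizing this determinant, with ties broken in a fixed way. The coefficients of $\prod_j(z-z_j)=z^n+\sum_{l<n}\chi_lz^l$ satisfy $H\chi=-(U_{k+n})_{0\le k<n}$, so

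$$
\chi=-(H^\top H)^{-1}H^\top(U_{k+n})_{0\le k<n}.
$$

The roots of this polynomial are the $z_j$. The Vandermonde systems (8), for $k<n$, then give $V_j$ and $\lambda_{j,b}V_j$. Taking their inner product and dividing by $|V_j|^2$ gives $\lambda_{j,b}$. Finally, $T_\zeta\rho/\rho=z_1$ by (6). We give the label 1 to the root closest to $T_\zeta\rho/\rho$ and list the others in increasing order.

*Step 4: the concentrations.* We first compute $\theta=W^{-1}N$. In case (A), $e_1D_b\nu_1=N\rho\psi_b$, so $V_1=\rho\,\theta\psi^\top$, and $\psi\ne0$ because $V_1\ne0$. In case (B), $L_{m+1}-L_1=N^\top\nabla=\sum_a\theta_aD_a$. Therefore

$$
\theta=\frac{V_1\psi}{\rho|\psi|^2}\quad\text{in case (A)},\qquad
\theta=\Gamma^{-1}(L_{m+1}-L_1)\psi\quad\text{in case (B)}.
$$

We have $N=W\theta=\sum_a\theta_as^a-\big(\sum_a\theta_a\big)s$. If $\sum_a\theta_a$ were zero, $N$ would belong to $\mathcal E$. Hence

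$$
s=\frac{\sum_a\theta_as^a-N}{\sum_a\theta_a}.
$$

The matrix $W$ is now known. Multiplying (7) on the right by $\lambda_j/|\lambda_j|^2$ gives $e_j$, and $f=c_\emptyset$.

For an arbitrary vector $\hat c$, define $\Psi(\hat c)$ by the same operations. Set it to zero if a denominator vanishes or if the roots are not real and simple. This proves (i).

*Step 5: stability.* Consider the pairs formed by a state and by Taylor coefficients of the kinetics up to order $p$. Require $\delta$-regularity, $(p,B)$-boundedness, and the linear relations imposed by (2) and, in case (A), by $\nu_1=N\pi$. These pairs form a compact set. Each is realized by polynomial kinetics, to which Steps 1–4 apply. The corresponding vectors $c$ form a compact set $\mathcal C$.

Fix $c^*\in\mathcal C$. For each $\zeta$ that is separating at $c^*$, the operations above define an analytic map $\Psi_\zeta$ near $c^*$, since simple real roots depend analytically on the coefficients. Choose a ball around $c^*$ on which these maps are Lipschitz and their determinants $\det(H^\top H)$ stay positive. The determinants of the other $\zeta$ vanish at $c^*$, so we can shrink the ball until none of them is ever selected.

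If $c\in\mathcal C$ and $\hat c$ both lie in this ball, the $\zeta$ selected at $\hat c$ is separating at $c$. Then $\Psi(\hat c)=\Psi_\zeta(\hat c)$, while $\Psi_\zeta(c)=x$ up to ordering. By compactness there is $r>0$ such that (ii) holds, with one constant, whenever $|\hat c-c|<r$. For $|\hat c-c|\ge r$ it holds with a larger constant, because $\Psi_B$ and $x$ are bounded. ∎

### C. Consequences

For the single-strain model (3) with known $\alpha$, the construction reduces to $V=X_1\psi/L_1\psi$ and

$$
s=s^1+\frac{\rho\psi}{\alpha\gamma V},\qquad
e_1=\frac{1-\alpha}{\alpha}\,\frac{\rho^2\psi}{X_1\rho-V\rho\psi}.
$$

The growth law does not appear, and only words of length at most four are used.

In general, $e_j$ is locally an analytic function of $c$. The chain rule then gives the growth rates $\mu_j=L_0e_j/e_j$ from words of length at most $p+1$. Since $\pi=\rho/e_1$, an unknown allocation in (3) is recovered in case (B) as $\alpha=\pi/(\pi+\mu_1)$.

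The number of strains is also determined by exact data if an upper bound $\bar n$ is known. By the argument of Step 3, $n$ is the largest rank, over $\zeta$, of the Hankel matrix with $\bar n$ block rows and columns.

## IV. Approach for frequent samples

The data are now

$$
y_k=f(t_k)+v_k,\qquad t_k=k\Delta,\quad k=0,1,\dots,
$$

where the $v_k$ are centered and uncorrelated, with variance at most $R$.

### A. Proposed pipeline

Fix an order $K\ge p$, and from now on let $c=(c_w)_{|w|\le K}\in\mathbb R^Q$, where $Q=\sum_{i=0}^K(q+1)^i$. The map $\Psi_B$ ignores the entries with $|w|>p$.

Define matrices $A_0,\dots,A_q$ by $(A_ac)_w=c_{aw}$ if $|w|<K$, and $(A_ac)_w=0$ if $|w|=K$. Let $Cc=c_\emptyset$. For a vector of pump rates $\mathbf d=(d_1,\dots,d_q)$, write $A(\mathbf d)=A_0+\sum_ad_aA_a$. Then (4) becomes

$$
\dot c=A(\mathbf d(t))\,c+\omega(t),\qquad f=Cc, \tag{9}
$$

where $\omega_w$ is the right side of (4) if $|w|=K$, and is zero otherwise. This system is linear, and its matrices do not involve the kinetics. It plays the role of the integrator chain used for pre-smoothing in [9].

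Fix a clock period $h=J\Delta$, with $J$ a positive integer, and let $\Phi$ be the transition matrix of $A(\mathbf d(t))$. We apply to (9) the Kalman filter in information form, with exponential forgetting and no prior information [18]. With $G_k=\Phi(t_{k-1},t_k)$, it reads

$$
\begin{aligned}
S_k&=e^{-1/J}G_k^\top S_{k-1}G_k+C^\top C, & S_0&=C^\top C,\\
b_k&=e^{-1/J}G_k^\top b_{k-1}+C^\top y_k, & b_0&=C^\top y_0,\\
\hat c_k&=S_k^{-1}b_k, & \hat x_k&=\Psi_B(\hat c_k).
\end{aligned}\tag{10}
$$

### B. Choice of the pump sequence

Let $\mathbf d^0$ be a nominal vector of pump rates, and let $\varepsilon>0$ be arbitrary. For $a=1,\dots,q$, let $\mathbf d^a$ be $\mathbf d^0$ with its $a$th entry increased by $\varepsilon$. Only these $q+1$ settings are used. Put $F_i=\exp A(\mathbf d^i)$.

**Lemma 1.** *There is a sequence $i_1,\dots,i_\ell\in\{0,\dots,q\}$, with $\ell\le KQ$, such that the rows $CF_{i_k}\cdots F_{i_1}$, $k=0,\dots,\ell$, have rank $Q$.*

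*Proof.* Any product of $K+1$ matrices $A_a$ vanishes, and so does any product of $K+1$ matrices $F_i-I$. The unital algebra generated by the $F_i$ is therefore spanned by products of at most $K$ of them. It contains $A(\mathbf d^i)=\log F_i$, because the series of the logarithm terminates. Hence it contains every $A_a$.

Now $CA_{a_k}\cdots A_{a_1}\xi=\xi_{a_1\cdots a_k}$ for $k\le K$. So for each $\xi\ne0$ there is a product $\Pi$ of at most $K$ factors $F_i$ with $C\Pi\xi\ne0$.

Start with the empty sequence. If the rows obtained from $i_1,\dots,i_k$ have a common null vector $\xi\ne0$, apply the previous statement to $F_{i_k}\cdots F_{i_1}\xi\ne0$ and append the indices of the resulting product. This adds at most $K$ terms and strictly increases the rank. After at most $Q$ such steps the rank is $Q$. ∎

The sequence is computed offline by linear algebra and does not depend on the kinetics. We repeat the settings $\mathbf d^{i_1},\dots,\mathbf d^{i_\ell}$ periodically, holding each for a time $h$.

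### C. Convergence of the filter

Below, $\lesssim$ denotes an inequality up to a constant. The constant may depend on $K$, $B$, $\delta$, the known model data, and the pump settings and sequence. It does not depend on the kinetics, $h$, $J$, $k$ or $R$.

**Lemma 2.** *Suppose that the solution is $(K,B)$-bounded on $[0,t_k]$ and that $t_k\ge\ell h$. Then $S_k$ is invertible. For arbitrary measurement errors $v_i$ and all $|w|\le K$,*

$$
h^{|w|}\big(\hat c_{k,w}-c_w(t_k)\big)=\varrho_w+\sum_{i=0}^k\beta_{w,i}\,v_i ,
$$

*where $\varrho_w$ and $\beta_{w,i}$ do not depend on the $v_i$, and*

$$
|\varrho_w|\lesssim h^{K+1},\qquad \sum_i|\beta_{w,i}|\lesssim1,\qquad \sum_i\beta_{w,i}^2\lesssim1/J .
$$

*Proof.* Put $\bar c_w(\tau)=h^{|w|}c_w(h\tau)$. By (9),

$$
\frac{d\bar c}{d\tau}=A(\mathbf d(h\tau))\,\bar c+h^{K+1}\omega(h\tau),\qquad|\omega|\lesssim1 .
$$

The matrix in this equation is $\ell$-periodic and independent of $h$. The Peano–Baker series of its transition matrix $\bar\Phi$ stops at order $K$, so

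$$
|\bar\Phi(\tau,\tau')|\lesssim(1+|\tau-\tau'|)^K\quad\text{for all }\tau,\tau'. \tag{11}
$$

Let $\tau_i=(k-i)/J$ and $\varphi_i^\top=C\bar\Phi(i/J,k/J)$. Variation of constants gives

$$
f(t_i)=\varphi_i^\top\bar c(k/J)+r_i,\qquad |r_i|\lesssim h^{K+1}(1+\tau_i)^{K+1}.
$$

In the scaled coordinates, $S_k/J$ and $b_k/J$ become

$$
\bar S=\frac1J\sum_{i=0}^ke^{-\tau_i}\varphi_i\varphi_i^\top,\qquad
\bar b=\frac1J\sum_{i=0}^ke^{-\tau_i}\varphi_iy_i .
$$

We claim that $|\bar S^{-1}|\lesssim1$. Consider the Gramian of one period,

$$
\mathcal G_J=\frac1J\sum_{i=0}^{\ell J}\bar\Phi(i/J,0)^\top C^\top C\,\bar\Phi(i/J,0).
$$

It is positive definite by Lemma 1, because the sum includes the integer times. As $J\to\infty$ it converges to the corresponding integral over $[0,\ell]$. That integral is also positive definite, by Lemma 1 and continuity of $\bar\Phi$. Hence the smallest eigenvalue of $\mathcal G_J$ is bounded below uniformly in $J$.

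The interval $[0,k/J]$ contains a full period that starts at a multiple $\tau^\circ$ of $\ell$, with $k/J-\tau^\circ\le2\ell$. Keeping only the samples of this period,

$$
\bar S\succeq e^{-2\ell}\,\bar\Phi(\tau^\circ,k/J)^\top\,\mathcal G_J\,\bar\Phi(\tau^\circ,k/J).
$$

By (11), $\bar\Phi(\tau^\circ,k/J)$ has a bounded inverse. This proves the claim.

The scaled estimation error is

$$
\bar S^{-1}\bar b-\bar c(k/J)=\frac1J\sum_{i=0}^ke^{-\tau_i}\bar S^{-1}\varphi_i\,(r_i+v_i).
$$

For each fixed $r$, the sum $J^{-1}\sum_ie^{-\tau_i}(1+\tau_i)^r$ is bounded uniformly in $J$ and $k$. The three estimates follow. ∎

**Theorem 2.** *Assume (2) and either (A) or (B). Let $K\ge p=4n+2$ and $h=J\Delta\le1$, and apply the periodic pump sequence above. Suppose that the solution is $(K,B)$-bounded on $[0,t_k]$ and $\delta$-regular at $t_k\ge\ell h$. Then the estimate (10) satisfies*

$$
\Big(\mathbb E\operatorname{dist}(\hat x_k,x(t_k))^2\Big)^{1/2}\lesssim h^{K+1-p}+h^{-p}\sqrt{R\Delta/h}. \tag{12}
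$$

*For fixed $R$ and $h$ of order $\Delta^{1/(2K+3)}$, the right side is $O\big(\Delta^{(K+1-p)/(2K+3)}\big)$.*

*Proof.* By Lemma 2, the root mean square error on $c_w$ is $\lesssim h^{-|w|}\big(h^{K+1}+\sqrt{R/J}\big)$. Apply Theorem 1(ii), using $|w|\le p$ and $h\le1$. The stated choice of $h$ balances the two terms. ∎

On a fixed horizon the number of samples $M$ is of order $1/\Delta$. The exponent in Theorem 2 tends to $1/2$ as $K\to\infty$, which gives the rate $M^{-1/2+\eta}$ for any $\eta>0$.

Without noise, (12) shows that any accuracy can be reached after any prescribed time. With a variable clock one gets more.

**Corollary 1.** *Assume (2), either (A) or (B), and noiseless samples whose times can be chosen. Let the amplitude $\varepsilon>0$ be arbitrary.*

*(i) For each $T>0$, one pump profile on $[0,T]$, with switches accumulating only at $T$, determines $x(T)$ up to ordering, for all kinetics and all solutions that are regular at $T$.*

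*(ii) For each $\vartheta>0$, one pump profile, with finitely many switches and samples on bounded intervals, gives a causal estimate with $\operatorname{dist}(\hat x(t),x(t))=O(e^{-\vartheta t})$. This holds along every solution that remains $\delta$-regular and $(p,B)$-bounded after some time.*

*Proof.* Take $K=p$ and $J=1$. Run successive passes through the sequence of Lemma 1, each with its own clock $h$, and restart the filter at each pass. By (12), the error at the end of a pass is $O(h)$.

For (i), use the clocks $2^{-i}T/\ell$, $i\ge1$. Near $T$ the solution is $\delta$-regular and $(p,B)$-bounded for some $\delta$ and $B$. By Lemma 2 the estimates of $c$ converge to $c(T)$, and Theorem 1(i) gives $x(T)$.

For (ii), give the pass that starts at time $t$ the clock $h=e^{-\vartheta t}$, and hold its final estimate during the next pass. The state moves by $O(h)$ during that pass, which ends no later than $t+2\ell$. The clocks are bounded below on bounded intervals, so the passes do not accumulate. ∎

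The rate $\vartheta$ may exceed the dilution rate by any factor. The cost is faster switching and sampling, while the amplitude of the flows stays the same.

## V. Approach for a fixed sampling period

Fluorescence is often measured much more slowly than a pump can be switched. Near a stable steady state, a long record can then replace frequent samples. The response to a periodic input becomes periodic, and the clock can be chosen so that slow samples visit its phases in order.

Fix $\Delta>0$ and a horizon $t_M=M\Delta$. Set

$$
h=\frac{\Delta}{\ell\lceil M^{1/(2K+2)}\rceil+1},
$$

so that $\Delta\equiv h$ modulo $\ell h$. Apply the periodic pump sequence with this clock. Let $\bar y_i$ be the mean of the samples $y_k$ with $k\le M$ and $k\equiv i\pmod\ell$. Let $k^*\in[\ell,2\ell)$ be congruent to $M$ modulo $\ell$. Run (10) with $J=1$ on $\bar y_0,\dots,\bar y_{k^*}$, treating them as samples taken at the times $ih$. Call the result $\hat x^M$.

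**Theorem 3.** *Assume (2), either (A) or (B), and time-invariant kinetics. Suppose that for the constant input $\mathbf d^0$, system (1) has a regular steady state $x^*$ with Hurwitz Jacobian and $|x^*|<B$, and that $x(0)$ lies in its basin of attraction. There is $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$, $K\ge p$ and $\Delta>0$,*

$$
\Big(\mathbb E\operatorname{dist}(\hat x^M,x(t_M))^2\Big)^{1/2}=O\Big(M^{-\frac12+\frac{p}{2K+2}}\Big)\qquad(M\to\infty).
$$

*The threshold $\varepsilon_0$ and the implied constant may depend on the system and on $x(0)$.*

*Proof.* The Lyapunov equation provides an inner product in which the Jacobian at $(x^*,\mathbf d^0)$ has negative definite symmetric part. Choose, in that norm, a small closed ball $\mathcal U$ around $x^*$ consisting of regular states with $|x|<B$. For small $\varepsilon_0$, the symmetric part is at most $-\vartheta I$ on $\mathcal U$ for every pump setting, with some $\vartheta>0$.

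The vector field at $x^*$ has size $O(\varepsilon)$. After reducing $\varepsilon_0$, the ball $\mathcal U$ is therefore forward invariant under arbitrary switching, and solutions in it approach each other at rate $\vartheta$. The solution with constant input enters the interior of $\mathcal U$ at some time. By Gronwall's inequality, for small $\varepsilon_0$ every switched solution from $x(0)$ is in $\mathcal U$ at that same time.

The map over one input period is a contraction of $\mathcal U$. Its fixed point gives an $\ell h$-periodic solution $x^\circ$, and

$$
|x(t)-x^\circ(t)|=O(e^{-\vartheta t})\quad\text{uniformly in }h. \tag{13}
$$

Since $\Delta\equiv h$ modulo $\ell h$, we have $x^\circ(t_k)=x^\circ(kh)$. Each $\bar y_i$ averages at least $\lfloor M/\ell\rfloor$ samples. Hence $\bar y_i-f^\circ(ih)$ has root mean square $O(M^{-1/2})$: the noise contributes $O(M^{-1/2})$, and by (13) the transient contributes $O(M^{-1})$.

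By compactness, the states in $\mathcal U$ are uniformly regular, and the derivatives of the kinetics up to order $K$ are bounded there. Apply Lemma 2 to $x^\circ$, using the bound on $\sum_i|\beta_{w,i}|$ and Minkowski's inequality. Then apply Theorem 1(ii), noting that clipping at $B$ cannot increase the error because $|x^\circ|<B$. This gives

$$
\Big(\mathbb E\operatorname{dist}(\hat x^M,x^\circ(k^*h))^2\Big)^{1/2}=O\big(h^{-p}(h^{K+1}+M^{-1/2})\big).
$$

Now $x^\circ(k^*h)=x^\circ(t_M)$, which is exponentially close to $x(t_M)$ by (13). Since $h$ is of order $M^{-1/(2K+2)}$, the result follows. ∎

The invariance of $\mathcal U$ under arbitrary switching also shows that, in this setting, solutions eventually remain uniformly regular and bounded, as Corollary 1(ii) requires.

## VI. Impossibility results

We now examine the switching, the number of pumps, the independence from biomass, and the exponent $1/2$. Below, $\eta\ne0$ is small and a tilde marks a second model.

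**Proposition 1.**

*(a) Let the pump rates be constant, with $d>0$. Every solution has the same fluorescence as a solution, for other admissible kinetics, whose substrate differs by $\xi_0e^{-dt}$ with $\xi_0\ne0$. If $n\ge2$, it also has the same fluorescence as a solution in which $e_2$ is multiplied by $1+\eta$.*

*(b) Let $q<m$, $n=2$, $\nu_1=N\pi$ and $\nu_2=N_2\mu_2$. Suppose that $N_2$ is outside the span of $N$ and the feed differences, which is a proper subspace of $\mathbb R^m$. Then no input distinguishes $e_2$ from $(1+\eta)e_2$, even if $N$ and $N_2$ are known.*

*(c) In model (3) with one pump and known $\alpha$, allow $\mu$ to be an unknown smooth function of $(s,e_1,t)$. Let $\sigma=s-s^1+e_1/(\gamma(1-\alpha))$. Along solutions with $e_1$ bounded away from zero, no input distinguishes $e_1$ from $e_1+\eta\,\sigma(0)\exp(-\int_0^td)$.*

*(d) Let $m=q=1$, let the pump profile be deterministic with $|f|\le B$, and let the noise be independent and Gaussian with variance $R>0$. For any estimator of $e_1(t_M)$ based on $y_0,\dots,y_M$, in one of two admissible models the error is at least $e_1(t_M)/(2\sqrt M)$ with probability at least $\frac14\exp(-B^2/R)$.*

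*Proof.* (a) Let $\xi$ solve $\dot\xi=\eta\,\nu_2(s,t)e_2-d\xi$ with $\xi(0)=\xi_0$, omitting the first term if $n=1$. Put $\tilde s=s+\xi$ and $\tilde e_2=(1+\eta)e_2$, and leave the other concentrations unchanged. Replace each kinetic function $g$ by $\tilde g(\cdot,t)=g(\cdot-\xi(t),t)$. These functions are smooth, and they preserve (2) and (A). Substitution shows that (1) holds. The two claims follow by taking $\eta=0$ and $\xi_0=0$, respectively.

(b) Choose an invertible linear map $\Lambda$ that fixes $N$ and all feed differences and sends $N_2$ to $(1+\eta)N_2$. The affine map $s\mapsto\tilde s=s^1+\Lambda(s-s^1)$ fixes every feed. Define the new kinetics by $\tilde g(\tilde s,t)=g(s,t)$. Then

$$
\dot{\tilde s}=N\pi e_1+N_2\mu_2\,(1+\eta)e_2+\sum_ad_a(s^a-\tilde s).
$$

So $(\tilde s,e_1,(1+\eta)e_2,f)$ solves (1) for every input.

(c) We have $\dot\sigma=-d\sigma$. Put $\tilde e_1=e_1+\eta\sigma$. For small $\eta$, this is positive along the solution, and $(s,e_1)\mapsto(s,\tilde e_1)$ is an invertible affine map. Define $\tilde\mu(s,\tilde e_1,t)=\mu e_1/\tilde e_1$. The reaction rate $\tilde\mu\tilde e_1=\mu e_1$ is unchanged, so $(s,\tilde e_1,f)$ solves the new model for every input.

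(d) Take $\eta=M^{-1/2}$. Multiply $s-s^1$, $e$ and $f$ by $1+\eta$, and define $\tilde g(\tilde s,t)=g(s,t)$. This gives another solution of (1) that satisfies (2) and (A). The two values of $e_1(t_M)$ differ by $\eta\,e_1(t_M)$. The Kullback–Leibler divergence between the two laws of the data is

$$
\frac{\eta^2}{2R}\sum_{k=0}^Mf(t_k)^2\le\frac{B^2}{R}.
$$

Any test between two laws with divergence at most $D$ errs, under one of them, with probability at least $\frac14\exp(-D)$ [16, Theorem 2.2]. Apply this to the test that picks the model whose $e_1(t_M)$ is closer to the estimate. ∎

In part (a), if the original solution is $(K,B)$-bounded, then $\xi$ and its first $K$ derivatives are $O(|\eta|+|\xi_0|)$ uniformly in time. The second model thus has nearly the same bounds and regularity margin as the first. With constant pumps, no estimator can beat the dilution rate over this class, and none can recover a persistent second strain.

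With switched pumps, $\dot\xi$ jumps whenever $d$ jumps and $\xi\ne0$. The shifted kinetics are then only Lipschitz in time. Together with part (c), this explains why our results are consistent with the negative ones in [7], [8] and [10], where the unknown rates may follow the input or depend on biomass.

## VII. Conclusions

We have shown that one fluorescent reporter determines every regular state of a consortium, up to the order of the unlabelled strains, for any number of strains. The specific rates may be unknown smooth functions of substrates and time, subject to a known mass balance. The number of pumps is set by the number of substrates rather than by the number of reactions. The resulting estimator is not limited by the dilution rate, and its error exponent can be made arbitrarily close to the optimal value $1/2$.

These results establish what can be estimated and at what rate. We have not evaluated the estimator numerically. The filter dimension grows exponentially with $K\ge4n+2$, and the constants deteriorate as $K$ grows, as the switching amplitude decreases, and as strains become similar. Smaller filters and pump sequences optimized for a given noise level are natural next steps. It also remains open whether the exact rate $M^{-1/2}$ can be attained.
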